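# Learning One Graph Rewriting Rule from One Positive Example Takes Exponentially Many Membership Queries under Every Nontrivial Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Formal Graph System (FGS) is a logic program whose atoms contain graph patterns. For ordered trees, Uchida et al. showed that one rule over suitable fixed background knowledge can be identified from one positive example and polynomially many membership queries. We show that on graphs, taken up to isomorphism, this fails for every nontrivial background. Fix any hyperedge replacement system with connected nonempty rules over a finite alphabet in which some predicate defines at least two graphs. Then identifying one rule without repeated variables needs $2^{\Omega(N)}$ membership queries, where $N$ is the number of edges of the example, even for rules of bounded degree and pathwidth. Single rules can also simulate DNF formulas so that a membership query reveals at most one value of the formula. In contrast, $O(N^3)$ queries and polynomial time suffice when the head of the rule is an unordered tree or a two-terminal series-parallel graph, provided that the background is separated. This means, roughly, that its predicates have two ports and distinct sets of at least two facts.

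## 1 Introduction

FGS [15] is a logic programming system for graph structured data. Uchida, Matsumoto, Shoudai, Suzuki and Miyahara [14] introduced its primitive fragment for ordered trees and studied it in the query learning model [2]. Their learner knows a fixed program, the background knowledge, and receives one positive example of an unknown rule. It shrinks the example and then tests each edge to see whether it is a variable. The method relies on the order of the tree, which gives every edge a fixed address. In a general graph there are no such addresses.

In this paper, we ask whether one example and polynomially many membership queries still suffice for graphs. Firstly, we show that they do not, whichever nontrivial background is fixed (Theorem 1). The background may consist of just two facts, or may generate all trees or all series-parallel graphs. Secondly, we show that under every such background a single rule can simulate a DNF formula without giving membership queries any further information (Theorem 2). This yields a lower bound with subset queries, and conditional hardness with equivalence queries. Thirdly, we show that the loss of order alone is not the cause. Under separated backgrounds, rules whose heads are unordered trees or series-parallel graphs are learnable in polynomial time, although they may have exponentially many automorphisms (Theorem 3).

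The lower bounds use one property shared by all backgrounds: the language of a predicate is a finite union of languages of more specific patterns. If these patterns are placed in positions symmetric to a variable, then anything substituted for the variable can be exchanged with the content of one of them. The position of the variable then affects only one parity bit, and we arrange that these bits can hardly ever be observed.

Learning from one positive example was studied for string patterns by Matsumoto and Shinohara [11]. Okada et al. [12] learn unions of linear graph patterns from equivalence and restricted subset queries, with variables ranging over a whole graph class. Amoth et al. [1] prove a lower bound for unordered tree patterns that may repeat variables; our rules never do. Shoudai et al. [13] identify bounded-degree graph languages with the finite context property in the limit, with polynomial update time, which does not bound the total number of queries. We know of no earlier lower bound for a single rule without repeated variables under every background.

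We borrow three ideas. The parity check in Section 3.2 follows Cai, Fürer and Immerman [5]. The gadget in Section 3.1 is a form of pseudo-similarity [8]. The triangular system in Lemma 5 is the one used by Chakrabarty and Huang [6] to reconstruct coverage functions.

## 2 Primitive Formal Graph Systems

Let $\Lambda$ be a finite alphabet. A *graph* is a finite, weakly connected, directed graph without loops, with edges labeled from $\Lambda$. Parallel edges are allowed. The edges at a node are not ordered, node labels are omitted, and isomorphic graphs are identified.

Let $\Pi$ be a finite set of predicate symbols, each with a *rank* of at least 1. A *pattern* is defined like a graph but may also contain *variables*. A variable consists of a symbol $p\in\Pi$ and a list of $\mathrm{rank}(p)$ distinct nodes. These nodes count as mutually adjacent when we speak of connectivity, degree or pathwidth. The *size* of a pattern is its number of edges and variables, and is required to be at least 1. A graph or pattern may carry a list of distinct nodes, its *ports*, which isomorphisms must respect.

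A *rule* $p\leftarrow\pi$ consists of a symbol $p$ and a pattern $\pi$ with $\mathrm{rank}(p)$ ports. It abbreviates the FGS clause with head $p(\pi)$ and one body atom for each variable of $\pi$. It is a *fact* if $\pi$ is a single edge from the first of two ports to the second. A *primitive FGS* $\Gamma$ is a finite set of rules, that is, a hyperedge replacement grammar with connected nonempty rules.

A derivation step removes a variable with symbol $p$ and glues in a copy of $\pi$ along its ports, for some rule $p\leftarrow\pi$ of $\Gamma$. Let $L(\pi)$ be the set of graphs derivable from a pattern $\pi$. Let $\pi_p$ be the pattern consisting of one variable with symbol $p$, whose nodes are the ports, and put $L(p)=L(\pi_p)$. Then $L(\pi)$ is obtained by replacing each variable of $\pi$ independently by a member of the language of its symbol.

Let $\Lambda_p$ be the set of labels in the facts of $p$. We use three properties of $\Gamma$.

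- $\Gamma$ is *nontrivial* if $|L(p)|\ge2$ for some $p$.
- $\Gamma$ is *tractable* if, for each fixed $\pi$, membership in $L(\pi)$ is decidable in polynomial time. This holds, for example, if every $L(p)$ is finite.
- $\Gamma$ is *separated* if all ranks are 2, every rule is a fact or has size at least 2, and the sets $\Lambda_p$ are pairwise distinct with at least two elements each. The requirement on the sets $\Lambda_p$ follows from Condition 2 of [14].

## 3 Learning of Primitive Formal Graph Systems via Queries

The learner knows a fixed primitive FGS $\Gamma$, the *background*. The *target* is one further rule whose head symbol is new. We identify it with its head pattern $t$, which has no ports. The learner receives one *positive example* from $L(t)$, with $N$ edges. It *identifies* $t$ if it outputs a pattern with language $L(t)$.

A *membership query* (MQ) asks whether a graph lies in $L(t)$. A *restricted subset query* (rSQ) asks whether $L(t')\subseteq L(t)$ for a pattern $t'$. An *equivalence query* (EQ) proposes a hypothesis and returns a counterexample if the hypothesis is wrong. Constants in asymptotic bounds may depend on $\Gamma$ and $\Lambda$. Table 1 summarizes the results.

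**Table 1.** Queries needed to identify one rule from one positive example.

| Head of the target | Background | Queries |
|---|---|---|
| ordered tree | one predicate, at least two labels | $O(N^2)$ MQ [14] |
| ordered tree | Condition 2 | $O(N^4)$ MQ [14] |
| unordered tree or series-parallel | separated | $O(N^3)$ MQ (Th. 3) |
| bounded degree and pathwidth | every nontrivial one | $2^{\Omega(N)}$ MQ (Th. 1) |
| bounded degree | every nontrivial one | $2^{N^{\Omega(1)}}$ MQ and rSQ (Cor. 1) |

**Theorem 1.** *Let $\Gamma$ be nontrivial and let $m\ge3$ be a power of 3. There are $2^{2m/3}$ targets of size $O(m)$, of degree and pathwidth $O(1)$, with a common positive example of $O(m)$ edges, such that the following holds. Any randomized learner that is given this example and asks at most $Q$ membership queries identifies a uniformly chosen one of these targets with probability at most $(Q+1)2^{-2m/3}$. Hence $2^{\Omega(N)}$ membership queries are necessary.*

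Nontriviality cannot be dropped: otherwise $L(t)$ consists of the example alone, and no query is needed.

**Theorem 2.** *Let $\Gamma$ be nontrivial and $n,s\ge1$. There are a target $t_\varphi$ for each $s$-term DNF formula $\varphi$ on $n$ variables, a graph $G_y$ for each $y\in\{0,1\}^n$, and a graph $G_+$, all of bounded degree and of size polynomial in $n+s$, such that:*

*(a) $G_+\in L(t_\varphi)$ for every $\varphi$.*

*(b) $G_y\in L(t_\varphi)$ if and only if $\varphi(y)=1$.*

*(c) Each graph $G$ lies in all $L(t_\varphi)$, or lies in none, or has an associated $y$ such that, for all $\varphi$, $G\in L(t_\varphi)$ if and only if $\varphi(y)=1$.*

*Suppose that $\Gamma$ is also tractable. Then such a family can be chosen, with failure probability at most $\delta$, in time polynomial in $n+s+\log(1/\delta)$. After that, $G_+$, $G_y$, and the case of (c) together with its $y$, are computable in polynomial time.*

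**Corollary 1.** *For every nontrivial $\Gamma$, identifying a target of bounded degree from one positive example needs $2^{N^{\Omega(1)}}$ membership and restricted subset queries.*

**Corollary 2.** *Let $\Gamma$ be nontrivial and tractable. If targets are polynomially predictable from one positive example, random examples and membership queries, then DNF formulas are polynomially predictable with membership queries. The same conclusion holds if targets are exactly learnable in polynomial time from one positive example, MQs and EQs, with any polynomial-time evaluable hypotheses.*

The conclusion of Corollary 2 is false if non-uniform one-way functions exist and the random $K$-SAT assumption of [7] holds. The first assumption makes membership queries useless for predicting DNF [3], and the second makes DNF hard without them [7]; see also [4].

The *skeleton* of a pattern whose variables have rank 2 is the directed graph obtained by treating variables as edges and forgetting all labels. An *oriented tree* is a tree with directed edges. Unordered rooted trees are a special case.

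**Theorem 3.** *Let $\Gamma$ be separated. Suppose that the skeleton of the target is an oriented tree or a two-terminal series-parallel digraph. Given one positive example, Algorithm 1 outputs the target, up to isomorphism, in polynomial time with $O(N^3)$ membership queries.*

### 3.1 Hiding the position of a variable

In Sections 3.1–3.4, fix a symbol $p$ with $|L(p)|\ge2$ and a graph $g_0\in L(p)$.

**Lemma 1.** *There are patterns $\pi_1,\dots,\pi_d$, with $d\ge1$, such that $\bigcup_iL(\pi_i)=L(p)\setminus\{g_0\}$. Moreover, each $L(\pi_i)$ contains a graph $g_i$ that lies in no other $L(\pi_j)$.*

*Proof.* Let $g_0$ have $n_0$ edges, and let $c$ be the largest size of a rule. A derivation step never decreases the size and increases it by less than $c$. Take all members of $L(p)\setminus\{g_0\}$ with at most $n_0$ edges, and all patterns derivable from $\pi_p$ whose size is between $n_0+1$ and $n_0+c$. This family is finite, since patterns are connected. Each of its languages is contained in $L(p)\setminus\{g_0\}$. Every derivation of a graph with more than $n_0$ edges passes through one of its patterns, so the languages cover $L(p)\setminus\{g_0\}$. Take a minimal subfamily with the same union. ∎

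A *cell* $(K,\Omega,\chi)$ consists of a finite set $\Omega$ of *slots*, a permutation group $K$ on $\Omega$, and a homomorphism $\chi:K\to\mathbb Z_2$. A *filling* is a map $X:\Omega\to L(p)$. A *cell pattern* $P$ assigns to each slot a pattern whose language is contained in $L(p)$. Put

$$R(P,X)=\{\chi(h): h\in K,\ X(h\omega)\in L(P(\omega))\text{ for all }\omega\in\Omega\}\subseteq\mathbb Z_2 .$$

Sums of subsets of $\mathbb Z_2$ are taken elementwise, so a sum with an empty summand is empty.

We now define the *basic cell*. Let $q=d+1$ and $\Omega=\{\pm1,\dots,\pm q\}$. Let $B$ be the group of permutations $h$ of $\Omega$ with $h(-i)=-h(i)$, viewed as signed permutation matrices. Let $\chi(h)$ be the parity of the number of negative entries of $h$; this is a homomorphism on $B$. Let $K$ be the subgroup of determinant 1. Define

$$P^0(i)=\pi_i\ \ (1\le i\le d),\qquad P^0(q)=\pi_p,\qquad P^0(-i)=g_0\ \ (1\le i\le q).$$

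Let $\nu\in B$ exchange $q$ and $-q$ and fix the other slots, and put $P^1=P^0\circ\nu$.

For example, let $\Gamma$ consist of two facts of $p$ with labels $a$ and $b$. Then $K$ rotates four slots, and the cell patterns are $(b,*,a,a)$ and $(b,a,a,*)$, where $*$ is the variable. Both produce the same two necklaces. When $*$ is replaced by $b$, they match a given filling by rotations of opposite parity.

**Lemma 2.** *Each filling $X$ of the basic cell has a set $R_X\subseteq\mathbb Z_2$ and a bit $x_X$ such that*

$$R(P^\theta,X)=R_X+\theta x_X\qquad(\theta=0,1).$$

*For all bits $\beta$ and $x$, some filling has $R_X=\{\beta\}$ and $x_X=x$.*

*Proof.* Let $M=\{h\in B:X(h\omega)\in L(P^0(\omega))\text{ for all }\omega\}$. Since $\det\nu=-1$ and $\chi(\nu)=1$,

$$R(P^0,X)=\chi(M\cap K),\qquad R(P^1,X)=\chi(M\setminus K)+1 .$$

Put $R_X=R(P^0,X)$. If $M$ is empty, take $x_X=0$. Otherwise the number of slots in which $X$ differs from $g_0$ is $d$ or $d+1$.

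Suppose that it is $d$. For each $h\in M$, both $h(q)$ and $h(-q)$ hold $g_0$, so $h\nu\in M$. Hence $\chi(M\setminus K)=\chi(M\cap K)+1$, and we take $x_X=0$.

Suppose that it is $d+1$. For each $h\in M$, the graph $X(h(q))$ differs from $g_0$, so it lies in some $L(\pi_i)$. Let $\tau\in B$ exchange $i$ with $q$ and $-i$ with $-q$. Since $X(h(i))\in L(p)$, we have $h\tau\in M$. Also $\det\tau=-1$ and $\chi(\tau)=0$. Hence $\chi(M\setminus K)=\chi(M\cap K)$, and we take $x_X=1$.

For the last claim, put $g_i$ in slot $i$ for $1\le i\le d$, and $g_0$ elsewhere. Then $M=\{1,\nu\}$, so $R_X=\{0\}$ and $x_X=0$. Next put $g_1$ in slot $q$ as well. Then $M$ contains the identity and every member of $M$ preserves $\{1,\dots,q\}$, so $R_X=\{0\}$ and $x_X=1$. Finally, let $h_0\in K$ send $1$ to $2$ and $2$ to $-1$ and fix the other coordinates. Since $\chi(h_0)=1$, replacing $X$ by $X\circ h_0^{-1}$ adds 1 to $R_X$ and preserves $x_X$. ∎

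The *product* of two cells is $(K_1\times K_2,\ \Omega_1\sqcup\Omega_2,\ \chi_1+\chi_2)$. It satisfies

$$R((P_1,P_2),(X_1,X_2))=R(P_1,X_1)+R(P_2,X_2).$$

### 3.2 Rings of cells

Fix a cell $(K,\Omega,\chi)$ and integers $m\ge3$ and $\ell\ge1$. We consider arrays $\mathbf P=(P_{i,k})$ of cell patterns and $\mathbf X=(X_{i,k})$ of fillings, with *columns* $i\in\mathbb Z_m$ and *rows* $k\in\{1,\dots,\ell\}$. A filling is a special cell pattern.

**Lemma 3.** *To each array $\mathbf P$ one can assign a pattern $t(\mathbf P)$ with the following properties.*

*(i) Every graph in $L(t(\mathbf P))$ has the form $t(\mathbf X)$ for an array $\mathbf X$ of fillings.*

*(ii) $t(\mathbf X)\in L(t(\mathbf P))$ if and only if there is $\rho\in\mathbb Z_m$ such that*

$$0\in\sum_{i\in\mathbb Z_m}R(P_{i,k},X_{i+\rho,k})\quad\text{for every row }k.$$

*(iii) If the entries of $\mathbf P$ come from a fixed finite set, then $t(\mathbf P)$ has size $O(m\ell)$, degree $O(1)$ and pathwidth $O(\ell)$.*

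*(iv) If $\Gamma$ is tractable, one can decide in polynomial time whether a graph has the form $t(\mathbf X)$, and find such an $\mathbf X$.*

*Proof.* We first build a node-colored digraph $F$, the *frame*. For each position $(i,k)$ it has the following nodes and edges.

- A hub $c_{i,k}$, with an edge to $c_{i+1,k}$ and, if $k<\ell$, an edge to $c_{i,k+1}$.
- Two rail nodes $u_{i,k,b}$, for $b\in\mathbb Z_2$, each with an edge from $c_{i,k}$.
- For each $(h,b)\in K\times\mathbb Z_2$, a node $f_{h,b}$ with edges $u_{i,k,b}\to f_{h,b}\to u_{i+1,k,b+\chi(h)}$.
- For each slot $\omega$, a node $o_\omega$ with edges to port nodes $o_{\omega,1},\dots,o_{\omega,\mathrm{rank}(p)}$.
- For each $(h,b,\omega)$, a node $v_{h,b,\omega}$ with edges $f_{h,b}\to v_{h,b,\omega}\to o_{h\omega}$.

The index $(i,k)$ is suppressed on the nodes $f$, $o$ and $v$. Hubs, rail nodes, the nodes $f_{h,b}$ and the nodes $o_\omega$ form four color classes. In addition there is a color for each $j$, given to all nodes $o_{\omega,j}$, and a color for each $\omega$, given to all nodes $v_{h,b,\omega}$. The number of colors and the maximum degree $\Delta$ are bounded independently of $m$ and $\ell$.

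*Automorphisms of the frame.* We claim that the permutations of slots induced by automorphisms of $F$ are exactly the maps

$$(i,k,\omega)\mapsto(i+\rho,\,k,\,h_{i,k}\omega),\qquad \rho\in\mathbb Z_m,\quad h_{i,k}\in K,\quad \sum_i\chi(h_{i,k})=0\text{ for each }k. \tag{1}$$

The hubs of row 1 are those with only one incoming edge from a hub, and they form a directed cycle. The other rows are determined by distance from row 1. So an automorphism rotates all rows of hubs by a common $\rho$. It therefore sends $u_{i,k,0}$ to $u_{i+\rho,k,\beta_{i,k}}$ for some bit $\beta_{i,k}$. It sends the node $f_{1,0}$ at $(i,k)$ to a node $f_{h_{i,k},\beta_{i,k}}$ at $(i+\rho,k)$.

Following the edges through the nodes $v$ shows that $o_\omega$ goes to $o_{h_{i,k}\omega}$. Following the edge to the next rail node shows that

$$\beta_{i+1,k}=\beta_{i,k}+\chi(h_{i,k}).$$

Summing over $i$ gives the condition in (1).

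Conversely, given data as in (1), choose bits $\beta_{i,k}$ that satisfy this recurrence. Shift columns by $\rho$. At position $(i,k)$, replace each index $b$ by $b+\beta_{i,k}$ and each index $h$ by $h_{i,k}h$, and send $o_\omega$ with its port nodes to $o_{h_{i,k}\omega}$ with its port nodes. This preserves all edges and colors, which proves the claim.

*Removing the colors.* Choose $w$ at least $\Delta+\mathrm{rank}(p)$ and at least the number of nodes of every rule of $\Gamma$. Number the colors $1,2,\dots$. Extend each frame node of color $j$, using new nodes, to a complete digraph on $w+j$ nodes, called its *tag*. Give all edges introduced so far one fixed label. Finally, glue $P_{i,k}(\omega)$ to the port nodes of slot $(i,k,\omega)$. The result is $t(\mathbf P)$.

Property (i) is immediate. So is (iii): for the pathwidth, use bags consisting of columns $0$, $i$ and $i+1$.

*Recognizing the frame.* Cliques below ignore edge directions. A graph in the language of any predicate has no clique of more than $w$ nodes, even after its ports are made mutually adjacent. This follows by induction on derivations. A clique that contains a non-port node of a substituted graph lies within that graph, and any other clique lies among the nodes of the rule.

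In $t(\mathbf X)$, a clique consisting of frame nodes also has at most $w$ nodes. So the maximal cliques with more than $w$ nodes are exactly the tags. The frame node of a tag is its only node with a neighbor outside the tag, and the size of the tag gives its color. The frame edges are the edges between frame nodes, except those between two port nodes.

The nodes outside all tags are the non-port nodes of the inserted graphs. These graphs are connected, so each component formed by such nodes is attached to exactly one slot. Thus the graph $t(\mathbf X)$ determines its colored frame and the graph in each slot.

It follows that $t(\mathbf X')\cong t(\mathbf X)$ if and only if some map (1) satisfies $X'_{i,k}(\omega)=X_{i+\rho,k}(h_{i,k}\omega)$ for all $i,k,\omega$. Now $L(t(\mathbf P))$ consists of the graphs $t(\mathbf X')$ with $X'_{i,k}(\omega)\in L(P_{i,k}(\omega))$ for all $i,k,\omega$. This gives (ii).

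For (iv), find the tags by exhaustive search over node sets of bounded size, and extract the colored frame. Compare it with $F$ by the polynomial-time isomorphism algorithm for bounded degree [10]. Then read off the graphs in the slots, test that they lie in $L(p)$, and check that these parts make up the whole input. ∎

### 3.3 Proof of Theorem 1

Identify a bit sequence $(a_i)_{i\in\mathbb Z_m}$ with the element $\sum_i a_iz^i$ of $\mathbb F_2[z]/(z^m-1)$. We have $z^m-1=(z^{m/3}-1)\Phi$, where $\Phi=z^{2m/3}+z^{m/3}+1$. The two factors are coprime because $m$ is odd. The polynomial $\Phi$ is irreducible over $\mathbb F_2$ because $m$ is a power of 3 [9].

By the Chinese remainder theorem, the ideal $I$ generated by $z^{m/3}-1$ is a field with $2^{2m/3}$ elements. Let $e$ be its identity. The all-one sequence is a nonzero multiple of $\Phi$, so it does not lie in $I$.

Apply Lemma 3 with $\ell=1$ to the product of two basic cells. For $\lambda\in I$, let $t_\lambda$ be the pattern whose column $i$ is $(P^{e_i},P^{\lambda_i})$. These are the targets, and (iii) gives their size, degree and pathwidth.

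Consider any query graph. If it does not have the form $t(\mathbf X)$, it lies in no $L(t_\lambda)$. Otherwise let $(X_i,X'_i)$ be the filling in column $i$, and put

$$R=\sum_i(R_{X_i}+R_{X'_i}),\qquad \xi=\sum_ix_{X_i}z^{-i},\qquad \xi'=\sum_ix_{X'_i}z^{-i}.$$

By Lemmas 2 and 3, the graph lies in $L(t_\lambda)$ if and only if, for some $\rho$,

$$\sum_i\bigl(e_i\,x_{X_{i+\rho}}+\lambda_i\,x_{X'_{i+\rho}}\bigr)\in R.$$

The left side is the coefficient of $z^{-\rho}$ in $\eta_\lambda=e\xi+\lambda\xi'$, which is an element of $I$. There are three cases.

- If $R=\emptyset$, the answer is no for all $\lambda$.
- If $0\in R$, the answer is yes for all $\lambda$, because $\eta_\lambda$ is not the all-one sequence.
- If $R=\{1\}$, the answer is no exactly when $\eta_\lambda=e\xi+\lambda(e\xi')$ is zero. If $e\xi'=0$, this does not depend on $\lambda$. Otherwise it holds for exactly one $\lambda$, since $I$ is a field.

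So every graph has a *default answer* that is correct for all but at most one $\lambda$.

By Lemma 2, all values of $\xi$ and $\xi'$ can be realized together with $R=\{0\}$ or with $R=\{1\}$, using a fixed finite set of fillings. Taking $R=\{0\}$ gives the common positive example. Taking $R=\{1\}$, $\xi=\lambda_0$ and $\xi'=1$ gives a graph that lies in $L(t_\lambda)$ exactly when $\lambda\ne\lambda_0$. Hence the languages are pairwise distinct.

Fix the random choices of the learner and run it with default answers for at most $Q$ queries. For all but at most $Q$ values of $\lambda$, this is its actual run. Its output is correct for at most one of those values. So it succeeds on at most $Q+1$ targets. Averaging over the random choices proves the theorem. ∎

### 3.4 Proofs of Theorem 2 and its corollaries

*Switches.* Take three copies of the basic cell, indexed by $\mathbb Z_3$. Let the group consist of the maps $(\omega,j)\mapsto(h_j\omega,\,j+\sigma)$ with $h_j\in K$ and $\sigma\in\mathbb Z_3$, and let the homomorphism be $\sum_j\chi(h_j)$. Call this cell a *switch*. Its *closed* pattern is $(P^0,P^0,P^0)$ and its *open* pattern is $(P^1,P^1,P^0)$.

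Consider a filling whose three parts have bits $x_0,x_1,x_2$ in Lemma 2, and let $R$ be the sum of their three sets. The closed pattern gives the set $R$. The open pattern gives

$$R+\{x_0+x_1,\ x_1+x_2,\ x_2+x_0\}.$$

This is $R$ if the three bits are equal. Otherwise it is $R+\mathbb Z_2$, and we call the filling *active*.

Our cell is the product of two switches, named 0 and 1. For $U\subseteq\{0,1\}$, let $S^U$ be the cell pattern in which exactly the switches in $U$ are open. Each filling $X$ has a set $R_X\subseteq\mathbb Z_2$ and a set $A_X\subseteq\{0,1\}$ of active switches, and

$$R(S^U,X)=\begin{cases}R_X+\mathbb Z_2&\text{if }U\cap A_X\neq\emptyset,\\ R_X&\text{otherwise.}\end{cases}$$

By Lemma 2, any singleton $R_X$ can be realized together with any $A_X$.

Consider the pattern with entries $S^{U_{i,k}}$ and a graph $t(\mathbf X)$. Write $A_{i,k}$ for the active set of $X_{i,k}$. If some $R_{X_{i,k}}$ is empty, the graph is rejected. Otherwise call row $k$ *demanding* if $\sum_iR_{X_{i,k}}=\{1\}$. By Lemma 3, with $\rho$ replaced by $-\rho$, the graph is accepted if and only if

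$$\text{for some }\rho,\text{ every demanding row }k\text{ has a column }i\text{ with }A_{i,k}\cap U_{i+\rho,k}\ne\emptyset. \tag{2}$$

*The targets.* Let $\ell=2n$ and $s'=s+2n$. Replace $\varphi$ by the $s'$-term formula

$$\psi(y_1,\dots,y_{2n})=\varphi(y_1,\dots,y_n)\ \vee\ \bigvee_{k=1}^n(y_k\neq y_{n+k}).$$

Reserve $s'$ columns as *term columns*, one for each term of $\psi$. In a term column $j$, let $U_{j,k}$ be the set of values of $y_k$ that the term allows. For every other column $j$, choose a row $\kappa(j)$, and put $U_{j,\kappa(j)}=\emptyset$ and $U_{j,k}=\{0,1\}$ for $k\ne\kappa(j)$. This defines $t_\varphi$. The map $\kappa$ is independent of $\varphi$ and is supplied by the next lemma.

**Lemma 4.** *Suppose that $m\ge\ell s'+4\ell^3(\ell\ln m+\ln(1/\delta))$. With probability at least $1-\delta$, a uniformly random $\kappa$ has the following property. For every non-constant $(i_1,\dots,i_\ell)\in\mathbb Z_m^\ell$ there is $\rho$ such that, for all $k$, the column $i_k+\rho$ is not a term column and $\kappa(i_k+\rho)\ne k$.*

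*Proof.* Fix the vector. Let $V$ be its set of values, and let $n_v\le\ell-1$ be the multiplicity of $v\in V$. At most $\ell s'$ translates $V+\rho$ meet a term column, and each translate meets at most $\ell^2$ translates. So we can greedily choose at least $(m-\ell s')/\ell^2$ pairwise disjoint translates that avoid the term columns.

These translates succeed independently, each with probability $\prod_v(1-n_v/\ell)$. At most one $n_v$ exceeds $\ell/2$, and its factor is at least $1/\ell$. The other factors have product at least $1/4$, since $1-x\ge4^{-x}$ for $0\le x\le1/2$. Hence all the translates fail with probability at most $\exp(-(m-\ell s')/(4\ell^3))\le\delta m^{-\ell}$. A union bound over the vectors finishes the proof. ∎

*Proof of Theorem 2.* Choose $m$ of polynomial size satisfying Lemma 4, and fix $\kappa$ with the stated property.

We first prove (c). A graph is rejected for all $\varphi$ if it is not of the form $t(\mathbf X)$, or if some $R_{X_{i,k}}$ is empty. Otherwise put $I_k=\{i:A_{i,k}\ne\emptyset\}$ for each demanding row, and $I_k=\mathbb Z_m$ for each other row.

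If some $I_k$ is empty, then (2) fails for all $\varphi$. If $\prod_kI_k$ contains a non-constant vector, then Lemma 4 gives a $\rho$ for which (2) holds for all $\varphi$.

In the remaining case all $I_k$ equal one singleton $\{i\}$, so all rows are demanding. Condition (2) now asks for a single column $j$ with $A_{i,k}\cap U_{j,k}\ne\emptyset$ for all $k$. Only a term column can do this. So (2) holds if and only if $\prod_kA_{i,k}$ contains a point satisfying $\psi$. If this product contains a point that is not of the form $(y,y)$, the graph is accepted for all $\varphi$. Otherwise the product is a single point $(y,y)$, and the graph is accepted if and only if $\varphi(y)=1$. This proves (c).

For $G_+$, use fillings with $R_X=\{0\}$ everywhere, so that no row is demanding. For $G_y$, use fillings with $R_X=\{0\}$ and $A_X=\emptyset$ outside column 0. In row $k$ of column 0, use $R_X=\{1\}$ and let $A_X$ consist of the $k$-th bit of $(y,y)$. This proves (a) and (b).

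The size and degree bounds follow from Lemma 3(iii). If $\Gamma$ is tractable, Lemma 3(iv) recovers $\mathbf X$, and the sets $R_X$ and $A_X$ are found by membership tests for finitely many fixed patterns. The case distinction above then takes polynomial time. ∎

*Proof of Corollary 1.* Let $\varphi$ range over the $2^n$ single terms that are each satisfied by exactly one point, and give the learner $G_+$. Let $L_0$ be the intersection of their languages $L(t_\varphi)$. By (c), a graph outside $L_0$ lies in at most one of these languages. Answer a query yes if its graph or language lies within $L_0$, and no otherwise. Each answer excludes at most one target, and the languages are distinct by (b). So $2^n-1$ queries are needed, while $N$ is polynomial in $n$. ∎

*Proof of Corollary 2.* Run the predictor for targets with the positive example $G_+$. Translate each random example or test point $y$ into $G_y$. By (c), each of its membership queries can be answered with at most one membership query to $\varphi$. The second statement follows from the standard simulation of equivalence queries by random examples [2]. ∎

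### 3.5 Proof of Theorem 3

The main difficulty is that isomorphic branches of the skeleton can be tested only together, through a perfect matching. We first show how to separate them.

Let $L_1,\dots,L_k$ be unknown sets. Call a tuple $(y_1,\dots,y_k)$ *accepted* if there is a permutation $\mu$, called a *matching*, with $y_i\in L_{\mu(i)}$ for all $i$.

**Lemma 5.** *Suppose that we have one accepted tuple and an oracle for acceptance. Elements are presented one at a time, possibly adaptively. With at most $k^2$ queries per element, we can append a column for that element to a 0/1 table with $k$ rows, never changing earlier columns, so that the following always holds. For some permutation $\sigma$, each row $j$ records membership of the presented elements in $L_{\sigma(j)}$.*

*Proof.* For a finite set $W$, let $\gamma(W)$ be the number of indices $j$ with $L_j\cap W\ne\emptyset$. An accepted tuple has at most $\gamma(W)$ entries in $W$. Call it *$W$-saturated* if equality holds. In every matching of such a tuple, the entries in $W$ occupy all the sets that meet $W$. Every accepted tuple is $\emptyset$-saturated.

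*Extending a saturated tuple.* Take a $W$-saturated tuple and an element $y\notin W$, and put $W'=W\cup\{y\}$. Visit each position whose entry is outside $W'$ once, and replace that entry by $y$ if the resulting tuple is accepted. This takes at most $k$ queries. We claim that the final tuple $Y'$ is $W'$-saturated.

Suppose not, and let $\mu'$ be a matching of $Y'$. Then some position $i$ has an entry outside $W'$ although $L_{\mu'(i)}$ meets $W'$. Since $Y'$ is still $W$-saturated, this set does not meet $W$, so it contains $y$.

Let $Y$ be the tuple at the time when position $i$ was visited, and let $\mu$ be a matching of $Y$. Let $J$ consist of $i$ and the positions changed afterwards. Then $y\in L_{\mu'(j)}$ for all $j\in J$, and $Y$ agrees with $Y'$ outside $J$.

Put $i_0=i$ and $i_{a+1}=\mu'^{-1}(\mu(i_a))$. This sequence returns to $i$, so there is a least $b\ge1$ with $i_b\in J$. Modify $\mu$ as follows: match $i$ to $\mu(i_{b-1})=\mu'(i_b)$, and match $i_a$ to $\mu(i_{a-1})=\mu'(i_a)$ for $1\le a<b$. The result is a matching of $Y$ with $y$ in position $i$. So that replacement would have been accepted, a contradiction.

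*Updating the table.* For each row $j$, let $W_j$ be the set of presented elements with entry 0, and store a $W_j$-saturated tuple. Let $y$ be a new element; a repeated element needs no queries. Extending the $k$ stored tuples takes at most $k^2$ queries and gives the numbers $\gamma(W_j\cup\{y\})-\gamma(W_j)$.

Let $n(W)$ count the indices $l$ such that $y\in L_l$ and the previously presented elements outside $L_l$ are exactly those of $W$. By the invariant, $n(W)=0$ unless $W$ is one of the sets $W_j$. Moreover,

$$\gamma(W_j\cup\{y\})-\gamma(W_j)=\sum_{W\supseteq W_j}n(W).$$

Solve this triangular system in order of decreasing $|W_j|$. Among the rows with $W_j=W$, give the entry 1 to $n(W)$ rows and 0 to the others. The former keep their stored tuples, and the latter take the extended ones. This preserves the invariant. ∎

A *shape* is a set of slots with a permutation group, built in one of three ways:

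- a single slot, with the trivial group;
- a *tuple* of shapes, with the direct product of their groups;
- a *bag* of $k\ge2$ copies of one shape, with the wreath product that also permutes the copies arbitrarily.

A *box* $P$ assigns a nonempty subset of $\Lambda$ to each slot. It *accepts* a labeling $Y$ of the slots if some group element $h$ satisfies $Y(h\omega)\in P(\omega)$ for all $\omega$.

**Lemma 6.** *Given a shape $T$ with $n$ slots and one accepted labeling, an unknown box can be determined, up to the group of $T$, in polynomial time with at most $(|\Lambda|+1)n^3-2$ acceptance queries.*

*Proof.* We use induction on $T$, and write $Q(T)$ for the number of queries. For a slot, test the other $|\Lambda|-1$ labels. For a tuple, treat each component separately, keeping the other components as in the given labeling. The bound follows in both cases.

Let $T$ be a bag of $k$ copies of $T'$. Let $L_j$ be the set of labelings of $T'$ accepted by the $j$-th part of the box. Acceptance for $T$ is then acceptance in the sense of Lemma 5.

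First present the $k$ parts of the given labeling to the table. Every row now contains a 1, which supplies an accepted labeling for that row. For $j=1,\dots,k$, run the algorithm for $T'$, answering each of its queries by presenting the labeling and reading row $j$.

At every moment, row $j$ agrees with some $L_l$. So run $j$ is a prefix of a legitimate run, and it stops within $Q(T')$ queries. Let $\sigma$ be the permutation for the final table. Then run $j$ is a complete run for $L_{\sigma(j)}$, and it outputs part $\sigma(j)$ of the box up to the group of $T'$. Together the runs give the box up to the group of $T$.

We have $Q(T)\le k^3(Q(T')+1)$, and hence $Q(T)+2\le k^3(Q(T')+2)$. This proves the bound. There are polynomially many recursive calls, and each makes polynomially many queries with polynomial bookkeeping. ∎

Now let $\Gamma$ be separated. Consider all pairs $(p,g)$, where $g$ arises from a rule $p\leftarrow\pi$ of size at least 2 by replacing every variable by a fact of its symbol. There are finitely many such pairs.

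An *occurrence* of $g$ in a graph $G$ is a copy of $g$ whose non-port nodes meet no other edges of $G$. Its *contraction* replaces it by one edge from the first port to the second, with a fixed label from $\Lambda_p$.

**Algorithm 1**

*Input:* a positive example $G$. *Output:* the target, up to isomorphism.

1. For each pair $(p,g)$ and each ordered pair of nodes of $G$, find one occurrence of $g$ with these ports, if there is one, and ask an MQ for its contraction. At the first answer yes, replace $G$ by that contraction and restart this step.
2. Compute a shape whose slots are the edges of $G$ and whose group is the automorphism group of the skeleton of $G$.
3. Apply Lemma 6 to the labeling given by $G$, using MQs as acceptance queries. Let $P$ be the resulting box.
4. Output the skeleton, making an edge $e$ an edge labeled $a$ if $P(e)=\{a\}$, and a variable with symbol $p$ if $P(e)=\Lambda_p$.

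*Proof of Theorem 3.* Step 1 adapts the shrinking phase of [14]. One occurrence for each $g$ and each pair of ports $(u,v)$ is enough, for the following reason. Call a *bridge* either an edge between $u$ and $v$, or a component of $G-\{u,v\}$ together with its incident edges. Every occurrence is a union of bridges. Two occurrences of $g$ contain equally many bridges of each isomorphism type, so their contractions are isomorphic.

Suppose that $G\in L(t)$ has more edges than the size of $t$. Then a derivation of $G$ uses a rule of size at least 2. A lowest such use in the derivation tree produces an occurrence whose contraction is again in $L(t)$. So Step 1 ends with a graph obtained from $t$ by facts alone, and this graph has the skeleton of $t$. There are at most $N$ rounds of $O(N^2)$ queries each. Occurrences are found in polynomial time because each $g$ is fixed.

For Step 2, root an oriented tree at its center, or at the tail of its central edge. Every automorphism fixes this root. A branch consists of an edge and everything beyond it. Its shape is a tuple consisting of the slot of that edge and, for each isomorphism class of branches directly beyond it, the bag of those branches. A class with one member contributes the shape of that member. The root is treated in the same way, without a slot.

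For a two-terminal series-parallel digraph, use the canonical decomposition into maximal series and parallel compositions [16]. Series compositions give tuples, and isomorphic components of a parallel composition give bags. In both cases the shape is computable in polynomial time, and its group is the automorphism group acting on edges.

Identify the skeleton of $G$ with that of $t$. Define a box by assigning $\{a\}$ to each edge of $t$ labeled $a$, and $\Lambda_p$ to each variable with symbol $p$. A graph with this skeleton can be derived from $t$ only by facts. So a labeling of the skeleton lies in $L(t)$ exactly when this box accepts it. Step 3 therefore finds the box up to an automorphism, with $O(N^3)$ queries. Since $\Gamma$ is separated, the sets $\{a\}$ and $\Lambda_p$ are all distinct, so Step 4 outputs $t$ up to isomorphism. ∎

**Remark.** Step 1 works for every skeleton. This has two consequences for separated backgrounds.

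First, it leaves at most $(|\Lambda|+|\Pi|)^N$ candidate targets. As long as two remaining candidates have different languages, one MQ eliminates at least one of them. So, disregarding computation, $2^{O(N)}$ queries suffice, and Theorem 1 is tight up to the constant in the exponent.

Second, suppose that there is one predicate $p$, and that a known label $a\in\Lambda_p$ occurs on no edge of the target. After Step 1, change labels to $a$ one at a time, for as long as some such change is accepted. The edges labeled $a$ are then exactly the variables. So one unused label gives $O(N^3)$ queries on all graphs, whereas by Theorem 1 no finite number of labels suffices when the target may use them all.

## 4 Conclusions

We have shown that polynomial learnability of one rule from one positive example and membership queries does not extend from ordered trees to graphs, under any nontrivial primitive FGS. The obstruction already appears at bounded degree and pathwidth. Under separated backgrounds, polynomial learnability does extend to unordered trees and two-terminal series-parallel graphs.

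Our hard rules are not planar, and their degree and pathwidth depend on the background. It remains open whether planar targets are learnable with polynomially many queries under every separated background, and what the least treewidth is at which the exponential lower bound appears.
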